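# A short round-off error analysis of the conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Bollen's theorem on the conjugate gradient algorithm with recursive residuals for a positive definite system $Ax=b$. As in his report, the coefficients are computed from $(r_i,p_i)$, $(r_{i+1},Ap_i)$ and $(p_i,Ap_i)$, the first direction is arbitrary, and underflow and overflow are excluded.

Let $\varepsilon$ be the machine precision, $\kappa$ the condition number of $A$, and $C_1$, $C_2$ the error constants for matrix-vector products and inner products. If $24\varepsilon(C_1+C_2+2)\kappa^2<1$, then the computed residuals and directions tend to zero at least linearly. The bound on the rate approaches $(\kappa-1)/(\kappa+1)$ as the left-hand side tends to zero. Both the restriction and the estimate are slightly better than the original ones.

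The proof uses the fact that the two updates of a step apply the same orthogonal projector. One perturbation lemma covers both, and one identity then gives a linear three-term inequality for the errors. We also recover Bollen's bound on the attainable accuracy, under his hypotheses for that result and with smaller constants.

## 1. Introduction

### 1.1. Introduction

Bollen [2] studied a variant of the conjugate gradient method of Hestenes and Stiefel [10] in which the initial direction $p_0$ may be chosen freely. He called it *iscg*; it is stated in section 2.1. Put

$$q:=\frac{\kappa-1}{\kappa+1},\qquad L_\theta:=\{\theta+(1-\theta)q^2\}^{1/2}\qquad(0<\theta<1).$$

His main theorem [2, theorems 4.5 and 4.7] says that in floating point arithmetic the restriction

$$106\,\varepsilon(C_1+2C_2+8)\kappa^2\le\theta L_\theta^2 \tag{1.1}$$

implies, for all $i\ge0$,

$$\|A^{-1/2}r_{i+1}\|\le\bigl(1+\varepsilon(13C_1+3C_2+38)\kappa\bigr)L_\theta^{\,i}\,\|A^{-1/2}r_0\|, \tag{1.2}$$

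and that $r_i\to0$ and $p_i\to0$ whenever the left-hand side of (1.1) is less than 1.

From this he deduced an estimate for the iterates [2, theorem 5.1]. If $x_0=0$ and $424\,\varepsilon(C_1+2C_2+8)\kappa^2\le1$, then for all large $i$

$$\|A^{1/2}(\hat x-x_i)\|\le6\varepsilon\{(119\log1/\varepsilon+17\beta)\kappa^{3/2}+25(C_1+3)\kappa^2\}\,\|A^{1/2}\hat x\|, \tag{1.3}$$

where $\hat x=A^{-1}b$ and $\beta$ is the base of the arithmetic.

We prove all these statements directly from the rounding model. The proof in [2] follows three scalar identities through the rounding errors, applies the Kantorovich inequality, and then distinguishes two cases at every step. We estimate vectors instead, and need none of those ingredients.

Among related work, Crowder and Wolfe [5] treated the free start in exact arithmetic, and Woźniakowski [12] analysed a version with true residuals. Bollen continued his study of descent methods in [3] and [4]. Chapter 6 discusses later results and the ideas we have borrowed.

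### 1.2. Summary

Chapter 2 describes the algorithm in terms of projectors. Chapter 3 shows that this description survives rounding. Chapter 4 completes the proof of the main theorem. Chapter 5 derives (1.3), and chapter 6 compares the proof with earlier work.

### 1.3. Rounding errors

We use the model of [2]. Every arithmetic operation returns a machine number nearest to the exact result, with relative error at most $\varepsilon$. The exponent range is unlimited. For machine vectors $x,y$ and a machine number $a$,

$$\begin{aligned}
fl(x\pm y)&=(I+F)(x\pm y), & fl(ax)&=(I+F')ax,\\
fl(Ax)&=(A+E)x, & fl((x,y))&=((I+D)x,y).
\end{aligned}$$

Here $F,F',D$ are diagonal, and

$$\|F\|,\|F'\|\le\varepsilon,\qquad\|E\|\le\varepsilon C_1\|A\|,\qquad\|D\|\le\varepsilon C_2 .$$

The letters $F$, $D$, $E$, with or without subscripts, always denote such matrices, and $\xi$ denotes a number with $|\xi|\le\varepsilon$. All estimates below include the terms of higher order in $\varepsilon$.

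### 1.4. Notations and conventions

We write $(x,y)$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean and spectral norms, and $\log$ for the natural logarithm. The matrix $A$ is symmetric positive definite, with extreme eigenvalues $\lambda\le\Lambda$, so $\kappa=\Lambda/\lambda$. Further,

$$\|v\|_A:=\|A^{1/2}v\|,\qquad e_i:=A^{-1}r_i,\qquad\delta:=3\varepsilon(C_1+C_2+2)\kappa .$$

Thus $\|e_i\|_A=\|A^{-1/2}r_i\|$. From chapter 3 on, $a_i,b_i,x_i,r_i,p_i$ are the computed quantities, and $e_i$ is defined exactly from the computed $r_i$.

## 2. The iscg algorithm

### 2.1. The algorithm

**Algorithm 2.1.** Choose $x_0$ and $p_0$, and put $r_0:=b-Ax_0$. For $i=0,1,\dots$ compute

$$\begin{aligned}
a_i&:=(r_i,p_i)/(p_i,Ap_i), & x_{i+1}&:=x_i+a_ip_i, & r_{i+1}&:=r_i-a_iAp_i,\\
b_i&:=-(r_{i+1},Ap_i)/(p_i,Ap_i), & p_{i+1}&:=r_{i+1}+b_ip_i .
\end{aligned}$$

The choice $p_0=r_0$ gives the conjugate gradient method. In [2] the directions are assumed not to vanish. We put $a_i=b_i=0$ if $p_i=0$, so that the sequences are always infinite. Every run considered in [2] is then covered.

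### 2.2. Algebraic properties

Define

$$P_iv:=v-\frac{(Av,p_i)}{(Ap_i,p_i)}\,p_i,$$

with $P_i:=I$ if $p_i=0$. Then $P_ip_i=0$, and $P_i$ is an orthogonal projector for the inner product $(Au,v)$. Hence neither $P_i$ nor $I-P_i$ increases $\|\cdot\|_A$.

Let $\omega:=2/(\lambda+\Lambda)$. The eigenvalues of $I-\omega A$ lie in $[-q,q]$, so for every $v$

$$\|(I-\omega A)v\|_A\le q\|v\|_A,\qquad\|\omega Av\|_A\le2\|v\|_A. \tag{2.1}$$

In exact arithmetic the updates of $r_i$ and $p_i$ read

$$e_{i+1}=P_ie_i,\qquad p_{i+1}=P_ir_{i+1}. \tag{2.2}$$

For $i\ge1$ this gives $e_i=P_{i-1}e_i$ and $p_i=P_{i-1}Ae_i$, and therefore

$$e_{i+1}=P_i(e_i-\omega p_i)=P_iP_{i-1}(I-\omega A)e_i. \tag{2.3}$$

So $\|e_{i+1}\|_A\le q\|e_i\|_A$. The next two chapters add the rounding errors to (2.2) and (2.3).

## 3. Round-off error analysis of one step

### 3.1. A perturbed projection

The definition of $v'=P_iv$ can be written as $Av'=Av-cAp_i$ with $c=(Av,p_i)/(Ap_i,p_i)$. The right-hand side contains $A$ four times. We shall see that rounding does nothing but perturb these four copies.

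**Lemma 3.1.** *Let $p_i\neq0$. Let $A_1,\dots,A_4$ be matrices with $\|A_j-A\|\le\eta_j\lambda$, where $s:=\eta_1+\dots+\eta_4<1$. Then $(A_3p_i,p_i)>0$. If*

$$Av'=A_1v-cA_4p_i,\qquad c=\frac{(A_2v,p_i)}{(A_3p_i,p_i)}, \tag{3.1}$$

*then*

$$\|v'-P_iv\|_A\le\frac{s}{1-s}\|v\|_A,\qquad\|cp_i\|_A\le\frac{\|v\|_A}{1-s},$$

$$\|v'-v+cp_i\|_A\le\eta_1\|v\|_A+\eta_4\|cp_i\|_A .$$

*Proof.* Put

$$B_j:=A^{-1/2}A_jA^{-1/2},\qquad z:=A^{1/2}v,\qquad u:=A^{1/2}p_i/\|p_i\|_A,\qquad t:=(B_3u,u).$$

Then $\|B_j-I\|\le\eta_j$ and $\|u\|=1$. Hence $|t-1|\le\eta_3<1$, and $(A_3p_i,p_i)=t\|p_i\|_A^2>0$. In this notation

$$A^{1/2}cp_i=t^{-1}uu^TB_2z,\qquad A^{1/2}v'=B_1z-B_4A^{1/2}cp_i,\qquad A^{1/2}P_iv=z-uu^Tz .$$

The first equation gives the second assertion, since $(1+\eta_2)/(1-\eta_3)\le1/(1-s)$. The second equation gives the third assertion.

For the first assertion, expand $t^{-1}B_4uu^TB_2$ about $uu^T$ and use $|t^{-1}-1|\le(1-\eta_3)^{-1}-1$. This shows that

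$$\begin{aligned}
\|(B_1-I)-(t^{-1}B_4uu^TB_2-uu^T)\|
&\le\eta_1+\frac{(1+\eta_2)(1+\eta_4)}{1-\eta_3}-1\\
&\le\prod_{j=1}^4\frac1{1-\eta_j}-1\le\frac{s}{1-s}.\qquad\square
\end{aligned}$$

### 3.2. Round-off error analysis

**Theorem 3.2.** *If $\delta\le1/8$, then no division by zero occurs in iscg, and for $i\ge0$*

$$\|e_{i+1}-P_ie_i\|_A\le\delta\|e_i\|_A,\qquad\|p_{i+1}-P_ir_{i+1}\|_A\le\delta\|r_{i+1}\|_A. \tag{3.2}$$

*Moreover,*

$$\begin{aligned}
\|a_ip_i\|_A&\le(1+\delta)\|e_i\|_A,\\
\|e_{i+1}-e_i+a_ip_i\|_A&\le1.1\,\varepsilon\kappa\bigl(\|e_i\|_A+(C_1+2)\|a_ip_i\|_A\bigr).
\end{aligned}\tag{3.3}$$

The inequalities (3.3) are needed only in chapter 5.

*Proof.* If $p_i=0$, then $r_{i+1}=p_{i+1}=r_i$ and everything is trivial. Otherwise let $w:=fl(Ap_i)=(A+E)p_i$. By section 1.3,

$$\begin{aligned}
a_i&=(1+\xi_1)\frac{((I+D_1)r_i,p_i)}{((I+D)p_i,w)}, & r_{i+1}&=(I+F_1)\bigl(r_i-a_i(I+F_2)w\bigr),\\
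b_i&=-(1+\xi_2)\frac{((I+D_2)r_{i+1},w)}{((I+D)p_i,w)}, & p_{i+1}&=(I+F_3)\bigl(r_{i+1}+b_i(I+F_4)p_i\bigr).
\end{aligned}$$

Substitute $r_i=Ae_i$ and $r_{i+1}=Ae_{i+1}$ in the first line, and multiply the formula for $p_{i+1}$ by $A$. Each line is then an instance of (3.1), with the following data.

| | $(v,v',c)=(e_i,e_{i+1},a_i)$ | weight | $(v,v',c)=(r_{i+1},p_{i+1},-b_i)$ | weight |
|---|---|---|---|---|
| $A_1$ | $(I+F_1)A$ | $1$ | $A(I+F_3)$ | $1$ |
| $A_2$ | $(1+\xi_1)(I+D_1)A$ | $C_2+1$ | $(1+\xi_2)(A+E^T)(I+D_2)$ | $C_1+C_2+1$ |
| $A_3$ | $(I+D)(A+E)$ | $C_1+C_2$ | $(I+D)(A+E)$ | $C_1+C_2$ |
| $A_4$ | $(I+F_1)(I+F_2)(A+E)$ | $C_1+2$ | $A(I+F_3)(I+F_4)$ | $2$ |

The weight $m_j$ of $A_j$ counts $1$ for each $F$ or $\xi$, $C_1$ for each $E$, and $C_2$ for each $D$. Since $\varepsilon m_j\le\delta/3\le1/24$, multiplying out gives

$$\|A_j-A\|\le(\exp(\varepsilon m_j)-1)\Lambda\le1.1\,\varepsilon m_j\kappa\lambda .$$

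So we may take $\eta_j=1.1\,\varepsilon m_j\kappa$. In both columns the weights add up to $2(C_1+C_2+2)$. Hence $s\le\frac34\delta$, which gives $s/(1-s)\le\delta$ and $1/(1-s)\le1+\delta$. Now apply lemma 3.1. $\square$

## 4. The convergence of $r_i$

### 4.1. Two consecutive steps

**Lemma 4.1.** *If $\delta\le1/8$, then for $i\ge1$*

$$\|e_{i+1}\|_A\le(q+3\delta)\|e_i\|_A+\delta\|e_{i-1}\|_A. \tag{4.1}$$

*Proof.* Write $P:=P_{i-1}$. By (3.2) and (2.1),

$$e_i=Pe_{i-1}+f,\qquad p_i=PAe_i+g,$$

where $\|f\|_A\le\delta\|e_{i-1}\|_A$ and $\|\omega g\|_A\le2\delta\|e_i\|_A$. Since $(I-P)e_i=(I-P)f$, we have

$$e_i-\omega p_i=P(I-\omega A)e_i+(I-P)f-\omega g .$$

Using $P_ip_i=0$ and (2.1), we obtain

$$\|P_ie_i\|_A\le\|e_i-\omega p_i\|_A\le(q+2\delta)\|e_i\|_A+\delta\|e_{i-1}\|_A .$$

Finally, $\|e_{i+1}\|_A\le\|P_ie_i\|_A+\delta\|e_i\|_A$ by (3.2). $\square$

### 4.2. Linear convergence

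**Theorem 4.2 (main theorem).** *Perform iscg in the arithmetic of section 1.3, with arbitrary machine vectors $r_0$ and $p_0$. Let $0<\theta<1$ and*

$$24\,\varepsilon(C_1+C_2+2)\kappa^2\le\theta. \tag{4.2}$$

*Then for all $i\ge0$*

$$\|A^{-1/2}r_{i+1}\|\le\bigl(1+3\varepsilon(C_1+C_2+2)\kappa\bigr)L_\theta^{\,i}\,\|A^{-1/2}r_0\|, \tag{4.3}$$

$$\|A^{1/2}p_{i+1}\|\le(1+\delta)\,\|A\|\,\|A^{-1/2}r_{i+1}\|. \tag{4.4}$$

*In particular, $r_i\to0$ and $p_i\to0$ whenever $24\,\varepsilon(C_1+C_2+2)\kappa^2<1$.*

*Proof.* Condition (4.2) says that $8\delta\kappa\le\theta$, so $\delta\le1/8$. Put $L:=L_\theta$, so that $q<L<1$. Since $1-q^2=4\kappa/(\kappa+1)^2\ge1/\kappa$,

$$L(L-q)\ge\tfrac12(L^2-q^2)=\tfrac12\theta(1-q^2)\ge\frac{\theta}{2\kappa}\ge4\delta .$$

Hence $(q+3\delta)L+\delta\le L^2$.

The inequality $\|e_i\|_A\le(1+\delta)L^{i-1}\|e_0\|_A$ is obvious for $i=0$ and follows from (3.2) for $i=1$. If it holds for $i-1$ and $i$, then (4.1) gives

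$$\|e_{i+1}\|_A\le(1+\delta)L^{i-2}\{(q+3\delta)L+\delta\}\|e_0\|_A\le(1+\delta)L^i\|e_0\|_A .$$

This proves (4.3). By (3.2), $\|p_{i+1}\|_A\le(1+\delta)\|Ae_{i+1}\|_A$, which gives (4.4). For the last assertion, choose any $\theta<1$ that satisfies (4.2). $\square$

**Remark 4.3.** Restriction (1.1) implies (4.2), and (4.3) implies (1.2). Likewise, $106\,\varepsilon(C_1+2C_2+8)\kappa^2<1$ implies the hypothesis of the last assertion. Theorem 4.2 therefore contains theorems 4.5 and 4.7 of [2].

## 5. The convergence of $x_i$

### 5.1. Introduction

It remains to bound the accumulated difference between $e_i$ and the true error $\hat x-x_i$. For machine vectors $x,y$ we have

$$\|fl(x+y)-(x+y)\|\le\min(\varepsilon\|x+y\|,\|y\|). \tag{5.1}$$

The second bound holds because each component of $x$ is a machine number, so the rounded sum is at least as close to the exact sum as that component is. Following [2], we use the first bound in the early steps and the second in the later ones.

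### 5.2. An estimate for the error

**Theorem 5.1.** *Perform iscg in the arithmetic of section 1.3, with $x_0=0$ and arbitrary $p_0$. Suppose that*

$$424\,\varepsilon(C_1+2C_2+8)\kappa^2\le1. \tag{5.2}$$

*Put*

$$L:=1-\frac1{4\kappa},\qquad\Gamma:=\varepsilon\{30\,\kappa^{3/2}\log1/\varepsilon+12(C_1+3)\kappa^2\}.$$

*Then for all $i\ge0$*

$$\|\hat x-x_i\|_A\le(\Gamma+2L^i)\|\hat x\|_A. \tag{5.3}$$

*In particular, (1.3) holds for all $i\ge N:=\lceil4\kappa\log1/\varepsilon\rceil$.*

*Proof.* We begin with the constants. By (5.2), $\delta<0.01$ and $\varepsilon\kappa^2\le1/3392$, so $5<\log1/\varepsilon\le2\varepsilon^{-1/4}$. Hence

$$\Gamma\le60(\varepsilon\kappa^2)^{3/4}+12/424<1 .$$

Since $L^N\le\varepsilon$,

$$\sum_{i\ge0}L^i=4\kappa,\qquad\sum_{i\ge0}\min(\varepsilon,L^i)\le\varepsilon(N+4\kappa)\le5\varepsilon\kappa\log1/\varepsilon. \tag{5.4}$$

Put $X:=\|\hat x\|_A$ and $y_i:=fl(a_ip_i)$. Then $\|y_i-a_ip_i\|_A\le\varepsilon\kappa^{1/2}\|a_ip_i\|_A$. Also $e_0=\hat x$, because $r_0=b$ exactly.

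Theorem 4.2 applies with $\theta=\frac12$, and $L_{1/2}^2\le1-1/(2\kappa)\le L^2$. As $L\ge\frac34$, we get $\|e_i\|_A\le\frac43(1+\delta)L^iX$. Together with (3.3) this gives

$$\|e_i\|_A,\ \|a_ip_i\|_A,\ \|y_i\|_A\le2L^iX, \tag{5.5}$$

$$\|e_{i+1}-e_i+y_i\|_A\le\{1.1\,\varepsilon\kappa(C_1+3)+\varepsilon\kappa^{1/2}\}\,2L^iX\le3\varepsilon\kappa(C_1+3)L^iX. \tag{5.6}$$

Now let $d_i:=\hat x-x_i-e_i$. Then $d_0=0$ and

$$d_{i+1}=d_i-(x_{i+1}-x_i-y_i)-(e_{i+1}-e_i+y_i). \tag{5.7}$$

We show by induction that $\|d_i\|_A\le\Gamma X$. Suppose that this holds for all $i\le k$. For these $i$, (5.5) and $\Gamma<1$ give

$$\|x_i+y_i\|_A=\|\hat x-e_i-d_i+y_i\|_A\le6X .$$

So (5.1) yields

$$\|x_{i+1}-x_i-y_i\|_A\le\kappa^{1/2}\min(\varepsilon\|x_i+y_i\|_A,\|y_i\|_A)\le6\kappa^{1/2}\min(\varepsilon,L^i)X .$$

Summing (5.7) over $i\le k$, and using this bound with (5.6) and (5.4), we obtain $\|d_{k+1}\|_A\le\Gamma X$. The induction is complete.

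Since $\hat x-x_i=d_i+e_i$, (5.3) follows from (5.5). For $i\ge N$ the factor in (5.3) is at most $\Gamma+2\varepsilon$, which is smaller than the factor in (1.3). $\square$

## 6. Final comments

### 6.1. Comparison with Bollen's proof

The one-step theorem of [2] takes seventy numbered formulas. It has three parts, which treat the residual, the direction, and the identity $(r_{i+1},p_{i+1})=\|r_{i+1}\|^2$. Here the first two parts are the same lemma and the third is not needed.

The relative error in that identity is bounded in [2] by a multiple of $\|e_i\|_A/\|e_{i+1}\|_A$, which can be arbitrarily large. This forces the alternative between progress in one step and progress in two. In our proof the same effect appears as the additive term $\delta\|e_{i-1}\|_A$ in (4.1), and an ordinary induction absorbs it.

From [2] we have kept the choice of norm and the insight that two consecutive steps must be considered together. The plan of chapter 5, including the use of rounding to nearest to make the errors summable, is also Bollen's. We have not been able to consult [3] and [4], so the detailed comparison is with [2] only.

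### 6.2. Other related results

Comparing an optimal step with the fixed step $\omega$, as in (2.1), is a textbook way to obtain the steepest descent rate. That local orthogonality alone secures this rate is familiar from [5] and from work on inexact preconditioning, such as that of Golub and Ye [6]. Sinha [11, lemma 1 and theorem 2] treats steepest descent by writing the computed residual as the exact one plus a small vector, which corresponds to the first inequality in (3.2). What we add is the common form (3.1) of the two computed updates and the passage from (2.3) to (4.1).

Greenbaum [7] obtains much faster rates for recurrences that are assumed to satisfy Lanczos-type perturbation bounds; see [9] for a discussion of these assumptions. Her estimates of attainable accuracy [8] bound the gap between true and recursive residuals, and take the smallness of the latter as given. Bake, Carson and Ma [1] avoid that assumption for the coefficients computed from $(r_i,r_i)$. Under conditions that involve the iteration count, they prove that some iterate has a small error. These results do not contain theorem 4.2.

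Our proof uses the coefficient formulas of algorithm 2.1, and we make no claim for the formulas based on $(r_i,r_i)$. Nor have we treated the supplementary results on other algorithms in chapter 6 of [2].
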